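# Weisfeiler and Lehman Go Deep: Tight Depth Bounds for Message Passing Simplicial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message Passing Simplicial Networks (MPSNs) match the Simplicial Weisfeiler-Lehman (SWL) test provided they have enough layers. We determine how many are enough. For complexes with $n$ vertices and fixed dimension $p\ge2$, the necessary and sufficient depth is
$$(1+o(1))\,\frac{1}{2^p-1}\binom np ,$$
which is about $n^2/6$ in dimension two. To our knowledge, this is the first higher-order WL test whose iteration number is known with its leading constant. When the dimension is unrestricted, the depth lies between $(\sqrt2)^n$ and $(3/2)^n$, up to polynomial factors. The obstruction persists for graphs: clique lifting up to dimension $p$ requires $\Theta(n^p)$ layers, and the full clique lifting requires $2^{\Theta(n)}$. The lower bounds are explicit, use no input features, and hold for networks of any width.

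## 1. Introduction

The expressive power of a message passing architecture is usually established by comparison with a colour refinement test. Bodnar et al. (2021) brought this method to simplicial complexes. They introduced SWL and MPSNs, and proved that sufficiently deep MPSNs with injective aggregators separate the same pairs as SWL. With a clique lifting, these pairs include some that 3-WL misses. In bounded dimension, a layer takes time linear in the size of the complex.

This guarantee leaves the number of layers unspecified. For ordinary graphs, the worst case is $(1+o(1))n$ (Krebs & Verbitsky, 2015; Kiefer & McKay, 2020). One might hope for a similar bound on complexes, since a message crosses any connected $n$-vertex complex in $O(n)$ steps, whatever its dimension.

We show that far more layers are needed, and we find the asymptotically exact number in every fixed dimension. The upper bound rests on a potential function controlled by the Loomis–Whitney inequality. The matching construction makes a signal travel repeatedly along a path through almost all $p$-subsets of a ground set, with each trip triggering the next.

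We then let the dimension grow. An argument from graph reconstruction improves the trivial bound of $2^n$ rounds by an exponential factor. Exponential depth is nevertheless unavoidable, even on clique complexes. All proofs are given in the Appendix.

## 2. Background

All complexes are finite and unoriented, and $S_d$ denotes the number of $d$-simplices. We write $\tau\prec\sigma$ if $\tau$ is obtained from $\sigma$ by deleting one vertex. Then $\tau$ is a *facet* of $\sigma$, and $\sigma$ is a *cofacet* of $\tau$. The *Hasse graph* joins each simplex to its facets. Two distinct simplices are *lower adjacent* if they share a facet and *upper adjacent* if they share a cofacet.

**Definition 1 (Bodnar et al., 2021).** SWL starts from $c^0(\sigma)=\dim\sigma$. The colour $c^{t+1}(\sigma)$ consists of $c^t(\sigma)$ and four multisets:

1. the $c^t$-colours of the facets of $\sigma$;
2. the $c^t$-colours of its cofacets;
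3. the pairs $(c^t(\tau),c^t(\sigma\cap\tau))$ over lower adjacent $\tau$;
4. the pairs $(c^t(\tau),c^t(\sigma\cup\tau))$ over upper adjacent $\tau$, denoted $c^t_\uparrow(\sigma)$.

Their sparse rule keeps only items 1 and 4. Everything below holds for both rules. The original test starts from a constant colour and learns the dimension in one round, which delays it by at most one round.

**Definition 2.** The *iteration number* $T(\mathcal K)$ is the least $t$ for which $c^t$ and $c^{t+1}$ induce the same partition of $\mathcal K$. The *depth* $D(\mathcal K,\mathcal K')$ is the least $t$ for which the $c^t$-histograms of the two complexes differ, or $\infty$ if there is none.

Let $D(n,p)$ be the largest finite depth of a pair of complexes that each have at most $n$ vertices and dimension at most $p$. Let $D(n)=\max_pD(n,p)$.

**Depth of MPSNs.** Suppose the input features depend only on the dimension. The proofs of Lemma 9 and Theorem 10 of Bodnar et al. (2021) show that the features at layer $t$ of any MPSN are a function of $c^t$, and that injective layers recover $c^t$. So $D(\mathcal K,\mathcal K')$ is the least number of layers with which an MPSN separates the pair. Global readouts between layers do not help, because they return the same value on both complexes while the histograms agree.

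## 3. The Depth of the Simplicial WL Test

**Theorem 3.** *For every fixed $p\ge2$, as $n\to\infty$,*
$$D(n,p)=(1+o(1))\,\frac1{2^p-1}\binom np .$$
*The largest iteration number of a complex with at most $n$ vertices and dimension at most $p$ has the same asymptotics.*

A finite depth $D(\mathcal K,\mathcal K')$ is at most $T(\mathcal K)+1$ (Lemma 10), so this follows from the next two theorems.

**Upper Bound.** The order $O(n^p)$ is easy to obtain, because the colour of a top simplex is determined by those of its facets. The work lies in the constant.

**Theorem 4.** *Fix $p\ge2$. Every complex with at most $n$ vertices and dimension at most $p$ satisfies*
$$T(\mathcal K)\le \frac{S_{p-1}}{2^p-1}+O_p\big(n^{p-1/2}\big).$$

During almost all of a long run, nothing changes below dimension $p-1$. A class of $(p-1)$-simplices can then split only into parts that look alike from below. We give a potential, bounded by $S_{p-1}$, which almost every such split raises by at least $2^p-1$.

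**Lower Bound.** The estimate is attained in the limit.

**Theorem 5.** *For fixed $p\ge2$ and $J\ge1$,*
$$D(n,p)\ge\frac{1-2^{-pJ}-o(1)}{2^p-1}\binom np .$$

In the construction, the vertex classes are halved $J$ times. While they have size $2^j$, almost every choice of $p$ classes costs a separate round, in which the test learns the parity of $p$ hidden bits. Only afterwards are the individual bits revealed. This gives the constant $\sum_{j\ge1}2^{-pj}=1/(2^p-1)$.

**Unbounded Dimension.** A second upper bound has no hidden dependence on $p$.

**Theorem 6.** *Every complex of dimension at most $p$ satisfies*
$$T(\mathcal K)\le(2p+1)\sum_{d=0}^{p-1}\frac{S_d}{2^d}.$$

Together with another construction, it locates the worst case over all dimensions.

**Theorem 7.** $\;2^{n/2}/n^{O(1)}\le D(n)\le4n\,(3/2)^n$.

## 4. Depth on Clique Complexes

The preceding constructions choose their simplices freely. A clique complex is determined by its edges, and we show that edges alone can enforce a long computation.

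**Theorem 8.** *Let $p\ge2$, and let $q_1,\dots,q_p\ge3$ be odd. There are two graphs on $8\sum_i(q_i+1)+9$ vertices whose clique complexes $\mathcal K_1,\mathcal K_2$ have dimension $p$ and satisfy*
$$q_1q_2\cdots q_p<D(\mathcal K_1,\mathcal K_2)<\infty .$$

The graphs encode a counter with $p$ digits, and the test must pass through all of its values. Bodnar et al. (2021) bound the cost of the lifting in terms of arboricity, so we include that parameter as well.

**Corollary 9.** *Consider the number of layers an MPSN needs to match SWL on all graphs with at most $n$ vertices.*

1. *With the clique lifting truncated at a fixed dimension $p\ge2$, it is $\Theta_p(n^p)$.*
2. *With the same lifting and arboricity at most $a$, it is $\Theta_p(na^{p-1})$. This holds for $C_p\le a\le n$, where $C_p$ depends only on $p$.*
3. *With the full clique lifting, it is $2^{\Theta(n)}$.*

## 5. Discussion and Conclusion

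**Iteration Numbers.** Krebs & Verbitsky (2015) found pairs of graphs that need $n-O(\sqrt n)$ rounds of colour refinement. Kiefer & McKay (2020) found graphs that stabilise only after $n-1$. For folklore $k$-WL, a line of work including Berkholz & Nordström (2016) and Grohe et al. (2023a,b) has led to the upper bounds of Döring & Neuen (2026) and the lower bound $\Omega_k(n^{k-1})$ of arXiv:2612.37711. These results concern orders of growth, and they do not transfer directly to SWL. A pair that is slow for $k$-WL need not be separated by SWL at all, and the upper bounds use operations on arbitrary vertex tuples.

**Topological Networks.** Eitan et al. (2024) exhibit complexes that higher-order message passing cannot separate at any depth. Our pairs can all be separated, and we measure the cost. Simulations on derived graphs such as the Hasse graph are studied by Jogl et al. (2023) and Baris (2026). The latter also considers the depth needed to apply sheaf operators.

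**Origins of the Techniques.** Hiding information in parities is due to Cai et al. (1992). Signalling through split vertex pairs appears in Grohe (1999), and repeated halving of classes in Berkholz et al. (2017). Grohe et al. (2023a) build long chains of stable $k$-WL colourings, without forcing the algorithm to follow them. Long paths of simplices and of independent sets are studied by Criado & Santos (2017) and Bousquet et al. (2023). The inclusion–exclusion step in Lemma 11 is the edge reconstruction argument of Lovász (1972) and Müller (1977), and its conclusion is the null design bound of Frankl & Pach (1983).

**Conclusion.** The equivalence of MPSNs and SWL requires depth $(1+o(1))\binom np/(2^p-1)$ in dimension $p$. It admits no polynomial depth bound under the full clique lifting. These are worst-case statements, and typical inputs may stabilise much sooner. We leave open the leading constant for clique complexes and the exact exponential base in $[\sqrt2,3/2]$.

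# Appendix

## A. Basic Properties of SWL

*Level $k$* is the set of simplices with $k$ vertices. *Round $t\ge1$* leads from time $t-1$ to time $t$. A level *splits* in a round if one of its colour classes does. By convention, level $0$ never splits and nothing splits in round $0$.

Let $h^t$ be ordinary colour refinement on the Hasse graph, started from the dimension, and let $h^\infty$ be its stable colouring. Colours are formal nested multisets, so they can be compared across complexes.

**Lemma 10.**

(a) *For $j\ge1$, the colour $c^{t+j}(\sigma)$ determines the multiset of $c^t$-colours of the faces of $\sigma$ with $j$ fewer vertices. The same holds for the simplices containing $\sigma$ with $j$ more vertices.*

(b) *The colour $c^{t+1}(\sigma)$ is determined by $c^t(\sigma)$, $c^t_\uparrow(\sigma)$ and the multiset of $c^{t+1}$-colours of the facets of $\sigma$.*

(c) *The colouring $c^t$ refines $h^t$, and $h^{2t}$ refines $c^t$.*

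(d) *If $D(\mathcal K,\mathcal K')$ is finite, it is at most $T(\mathcal K)+1$.*

**Proof.** (a) Each cofacet occurs exactly $|\sigma|$ times in $c^t_\uparrow(\sigma)$, which gives the case $j=1$ for both rules. Now iterate, noting that each simplex in question is reached by $j!$ chains.

(b) The $c^{t+1}$-colour of a facet determines its own $c^t$-colour and those of its cofacets. Removing one copy of $c^t(\sigma)$ for each facet recovers the lower adjacency multiset. The cofacet colours of $\sigma$ are read from $c^t_\uparrow(\sigma)$.

(c) Use induction on $t$. The first claim follows from (a). For the second, two Hasse rounds reveal the colour of each neighbour together with the colours of that neighbour's neighbours. These determine all four multisets.

(d) Let $t=T(\mathcal K)$, and suppose the histograms agree at time $t+1$. Each $c^t$-colour has only one successor colour in $\mathcal K$, and $\mathcal K'$ has the same $c^{t+1}$-colours. So the partition of $\mathcal K\sqcup\mathcal K'$ is stable, and the histograms agree forever. ∎

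## B. Proofs of the Upper Bounds

For a family of sets $F$, let $\deg_F(\tau)$ be the number of its members containing $\tau$.

**Lemma 11.** *Suppose a class $F$ at level $k$ splits into $F_1,\dots,F_r$ in round $t$, and level $k-1$ does not split in rounds $t-1,t,t+1$. Then $|F_i|\ge2^{k-1}$ for all $i$. If $k\ge2$ and $E$ is a class at level $k-1$, then all members of $F$ have the same number $m_E$ of facets in $E$, and*
$$\deg_{F_i}(\tau)=m_E|F_i|/|E|\qquad(\tau\in E).\tag{1}$$

**Proof.** The case $k=1$ is trivial, so let $k\ge2$. The partition of level $k-1$ is constant from time $\max(t-2,0)$ to time $t+1$. By Lemma 10(a), $m_E$ is well defined; if $t=1$, this holds because $E$ is the whole level. Applying Lemma 10(a) at time $t+1$ shows that $\deg_{F_i}$ is constant on $E$. Double counting gives (1).

Take $i'\ne i$ and put $\varphi=\mathbf 1_{F_i}/|F_i|-\mathbf 1_{F_{i'}}/|F_{i'}|$. By (1), $\sum_{\sigma\supseteq\tau}\varphi(\sigma)=0$ for every $(k-1)$-set $\tau$. Summing over supersets extends this to all smaller $\tau$. Fix $\sigma_0\in F_i$. For $A\subseteq\sigma_0$, inclusion–exclusion gives
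$$\sum_{\sigma\cap\sigma_0=A}\varphi(\sigma)=\sum_{A\subseteq B\subseteq\sigma_0}(-1)^{|B\setminus A|}\sum_{\sigma\supseteq B}\varphi(\sigma)=(-1)^{k-|A|}\varphi(\sigma_0).$$
This is positive for $2^{k-1}$ sets $A$. Each of them is therefore the intersection of $\sigma_0$ with a member of $F_i$. ∎

**Lemma 12.** *In a sequence of successively finer partitions of a set of size $S$, at most $S/w$ splits have all their parts of size at least $w$.*

**Proof.** The sum of $\max(|F|/w-1,0)$ over all classes $F$ lies in $[0,S/w]$. It never increases, and each such split lowers it by at least one. ∎

**Proof of Theorem 6.** Call a split at level $k$ in round $t$ *primary* if level $k-1$ does not split in rounds $t-1,t,t+1$. From a non-primary split, we can pass to a split one level lower and at most one round away. Hence each of the rounds $1,\dots,T(\mathcal K)$ is within $p$ rounds of a primary split.

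Level $p+1$ has no primary splits. Indeed, if level $p$ does not split in rounds $t-1$ and $t$, then for $\rho$ at level $p+1$ the colour $c^{t-1}(\rho)$ determines the $c^t$-colours of its facets. As $\rho$ has no cofacets, it also determines $c^t(\rho)$, by Lemma 10(b).

By Lemmas 11 and 12, level $k\le p$ has at most $S_{k-1}/2^{k-1}$ primary splits. Each accounts for at most $2p+1$ rounds. ∎

The upper bound in Theorem 7 follows from Lemma 10(d), since $p\le n-1$ and $\sum_{k\ge1}\binom nk2^{1-k}<2(3/2)^n$.

**Proof of Theorem 4.** Call round $u$ *quiet* if $u>p+1$ and no level below $p$ splits in rounds $u-p,\dots,u+p$. These levels contain $O_p(n^{p-1})$ simplices, so all but $O_p(n^{p-1})$ rounds are quiet. An *event* is a split of a level-$p$ class in a quiet round. Lemma 11 applies to every event.

The vertex partition is constant throughout the window around a quiet round. The *type* of a simplex is the multiset of classes of its vertices. By Lemma 10(a), all members of a class $F$ split by an event have the same type. Call $F$ and its event *rainbow* if this type consists of $p$ distinct classes.

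*Step 1: there are $O_p(n^{p-1/2})$ non-rainbow events.* Let $A$ be a vertex class that is repeated in the type of $F$.

Suppose $|A|\le\sqrt n$. Over the whole run, a vertex shares a class of size at most $\sqrt n$ with at most $\sqrt n$ other vertices. So at most $n^{p-1/2}$ sets of size $p$ contain such a pair. The class $F$ lies inside this fixed family, whose partition can undergo at most $n^{p-1/2}$ splits.

Suppose $|A|>\sqrt n$, and let the event occur in round $u$. For each part $F_i$, the colour $c^{u+p-1}(v)$ determines $\deg_{F_i}(v)$. Thus $F_i$ covers all of $A$, and $|F_i|\ge\sqrt n/p$. Lemma 12 allows at most $pn^{p-1/2}$ such events.

*Step 2: there are at most $S_{p-1}/(2^p-1)$ rainbow events.* Write $[\sigma]_t$ for the class of $\sigma$ at time $t$, and define
$$\Phi_t=\sum_{\sigma\in\mathcal K,\ |\sigma|=p}\ \prod_{\tau\prec\sigma}\frac1{\deg_{[\sigma]_t}(\tau)} .$$
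Every summand lies in $(0,1]$ and is nondecreasing in $t$. In particular, $\Phi_t\le S_{p-1}$.

Consider a rainbow event, and view $F$ as a subset of the product $A_1\times\dots\times A_p$ of its vertex classes. The facets of a member of $F$ have distinct types. They therefore lie in distinct classes $E_1,\dots,E_p$, which are the same for all members. By (1), each element of $E_l$ has degree $|F|/|E_l|$ in $F$ and degree $|F_i|/|E_l|$ in $F_i$.

It follows that the $E_l$ are exactly the $p$ projections of $F$ that omit one coordinate. The inequality of Loomis & Whitney (1949) states that these projections satisfy $|F|^{p-1}\le\prod_l|E_l|$. So before the split, the contribution of $F$ to $\Phi$ is
$$g=\frac{\prod_l|E_l|}{|F|^{p-1}}\ge1 .$$
After the split it is $g\sum_i\lambda_i^{1-p}$, where $\lambda_i=|F_i|/|F|$. Since $\lambda_1+\lambda_2\le1$, convexity gives $\lambda_1^{1-p}+\lambda_2^{1-p}\ge2^p$. The contribution thus grows by at least $2^p-1$. Simultaneous events involve disjoint classes, so their gains add.

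*Step 3: charging rounds to events.* Let $P_u$ be the partition of level $p$ at time $u$. The *$P_u$-deck* of a simplex $\rho$ at level $p+1$ is the multiset of $P_u$-classes of its facets. By Lemma 10(a), $c^u(\rho)$ determines the $P_{u-1}$-deck. By Lemma 10(b) and induction, $c^u(\rho)$ is determined by the $P_u$-deck.

Suppose $t<T(\mathcal K)$, rounds $t-1,t,t+1$ are quiet, and round $t$ has no event. We claim that round $t-1$ has at least two events, or round $t+1$ has a non-rainbow event.

Put $P=P_{t-1}=P_t$. At time $t$, level $p+1$ is partitioned exactly by $P$-decks. If $P_{t+1}=P$, the same holds at time $t+1$, so nothing splits in round $t+1$. This contradicts $t<T(\mathcal K)$. Hence some class $G\in P$ splits in round $t+1$.

Assume the claim fails. Then $G$ is rainbow, and $P$ arises from $P_{t-2}$ by splitting at most one class $F$. All $\sigma\in G$ have the same $c^t$-colour, so they have the same multiset of pairs
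$$\big(P\text{-class of }\tau,\ \ P_{t-2}\text{-deck of }\sigma\cup\tau\big),\qquad\tau\text{ upper adjacent to }\sigma.\tag{2}$$

Let $\rho$ be a cofacet of $\sigma$. Its $p$ facets other than $\sigma$ have distinct types, because $G$ is rainbow. At most one of them lies in $F$, and the $P_{t-2}$-deck $\Delta$ of $\rho$, together with $G$, tells whether one does.

- If none does, then $\Delta$ and $G$ determine the $P$-deck of $\rho$. Each such cofacet contributes exactly $p$ pairs with second entry $\Delta$ to (2).
- If one does, then the $P$-deck is determined by $\Delta$, $G$ and the part $F_i$ containing that facet. The number of such cofacets is the multiplicity of $(F_i,\Delta)$ in (2).

So all $\sigma\in G$ have the same number of cofacets with each $P$-deck, and hence the same $c^t_\uparrow(\sigma)$. Their facets also have the same multiset of $c^{t+1}$-colours, since level $p-1$ is not splitting. By Lemma 10(b), $G$ does not split in round $t+1$. This contradiction proves the claim.

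Charge each round that has an event to its first event. Charge each round covered by the claim to the second event of the preceding round, or to a non-rainbow event of the following round. A rainbow event is charged at most once, and any other event at most twice. Only $O_p(n^{p-1})$ of the first $T(\mathcal K)$ rounds remain uncharged. Steps 1 and 2 complete the proof. ∎

## C. Proofs of the Lower Bounds

We use two standard Gray codes (Knuth, 2011). A product of finite sets can be listed, starting from any element, by changing one coordinate at a time. The $k$-subsets of a finite set can be listed by exchanging one element at a time, in the *revolving-door order*.

### C.1. From a Slow Split to a Pair of Complexes

It is convenient to construct complexes with vertex colours, which are then included in $h^0$. The next lemma removes the colours.

**Lemma 13.** *Let $\mathcal K$ have $\kappa\ge2$ vertex colours and no isolated vertex, and let $\{a,a'\}$ be a colour class. Suppose $h^{2r}(a)=h^{2r}(a')$ and $h^\infty(a)\ne h^\infty(a')$. Then there are uncoloured complexes $\mathcal K_1,\mathcal K_2$, of the same dimension as $\mathcal K$ and with $O(\log\kappa)$ more vertices, such that*
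$$r<D(\mathcal K_1,\mathcal K_2)<\infty.$$
*If $\mathcal K$ is a clique complex whose colour classes are independent sets, they can instead be chosen as clique complexes with $2\kappa+11$ more vertices.*

**Proof.** Attach two paths of length four with new inner vertices. In $\mathcal K_1$, one runs from $a$ to $a$ and the other from $a'$ to $a'$. In $\mathcal K_2$, both run from $a$ to $a'$. Give the two midpoints one new colour and the other four inner vertices a second.

Next add a path of *labels* $\ell_1,\dots,\ell_\lambda$, with two pendant leaves at $\ell_1$ and one at every other label. Assign distinct nonempty sets of labels to the $\kappa+2$ colours. Join each coloured vertex to the labels of its colour, and erase the colours.

In general, take $\lambda=\lceil\log_2(\kappa+3)\rceil$ and add no higher simplices. For clique complexes, take $\lambda=\kappa+2$ and singleton label sets. This creates no new triangle and adds $6+2\lambda+1=2\kappa+11$ vertices.

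Define an auxiliary colouring $g^t$ of $\mathcal K_1\sqcup\mathcal K_2$ as follows.

- On both copies of $\mathcal K$, use the colouring $h^t$ of the coloured complex $\mathcal K$.
- Colour the new simplices of the two attached paths by their Hasse distance from the nearer end.
- Give an edge from a label $\ell$ to a formerly coloured vertex $v$ the colour $(\ell,g^t(v))$.
- Give each remaining simplex its own colour, shared by its two copies.

For $t\le2r$, the vertices $a,a'$ have the same $g^t$-colour. Hence for $t<2r$, the colour $g^{t+1}(\sigma)$ determines $g^t(\sigma)$ and the $g^t$-colours of the Hasse neighbours of $\sigma$. By induction, $g^{2r}$ refines the Hasse colouring of $\mathcal K_1\sqcup\mathcal K_2$ at time $2r$. It therefore refines $c^r$, by Lemma 10(c). Its two histograms agree, so $D>r$.

Now consider the stable Hasse colouring of $\mathcal K_1\sqcup\mathcal K_2$. It recognises the leaves, which are the only vertices of degree one. It then recognises each label, and hence each erased colour. On the copies of $\mathcal K$, it therefore refines the original $h^\infty$. In $\mathcal K_1$, there is a midpoint whose two path neighbours are both adjacent to a vertex of colour $h^\infty(a)$. In $\mathcal K_2$ there is none. So the stable histograms differ, and $D<\infty$ by Lemma 10(c). ∎

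### C.2. Fixed Dimension

**Lemma 14.** *Fix $p$. As $N\to\infty$, an $N$-set has distinct $p$-subsets $\sigma_0,\dots,\sigma_L$, with $L=(1-o(1))N^p/p!$, such that each* link *$\sigma_{k-1}\triangle\sigma_k$ has two elements and no $\sigma_k$ contains any link.*

**Proof.** Let $g=\lfloor N^{1/3}\rfloor$. Form $g$ disjoint groups of size $b=\lfloor(N-g^2)/g\rfloor$, and reserve a further *hub* element for each pair of groups. List the $p$-sets of groups in revolving-door order. For each, run through its $b^p$ transversals by a Gray code. When group $A$ is to be replaced by $A'$, exchange the element of $A$ for the hub of $\{A,A'\}$. Then exchange that hub for an element of $A'$.

A set containing a hub determines the two $p$-sets of groups between which it occurs, so all listed sets are distinct. Each link either lies within a group, or joins a hub to one of its two groups. No listed set contains such a pair. Finally, $L+1\ge\binom gpb^p=(1-o(1))N^p/p!$. ∎

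**Proof of Theorem 5.** We construct a schedule of partitions, a wire that transmits them, and clocks that release them in order.

*The schedule.* Let $Y=\{0,1\}^J$ and $X=Y^p$. For $x\in X$, write $x_i[j]$ for bit $j$ of coordinate $i$. A *$j$-block* is a subset of $X$ obtained by fixing the first $j$ bits of every coordinate. We list functions $f_1,\dots,f_M:X\to\{-1,0,1\}$ in stages $j=1,\dots,J$. Stage $j$ consists of:

- first, one *slow* function $\mathbf 1_C(x)(-1)^{x_1[j]+\dots+x_p[j]}$ for each $(j-1)$-block $C$;
- then the functions $(-1)^{x_i[j]}$ for $i=1,\dots,p-1$.

There are $m=(2^{pJ}-1)/(2^p-1)$ slow functions. Let $\Pi_s$ be the partition of $X$ by the values of $f_1,\dots,f_s$. At the end of stage $j$, it is the partition into $j$-blocks. We need two properties.

**(P1)** Each $f_s$ takes the value $1$ and sums to zero on every class of $\Pi_{s-1}$. For a slow function, flip $x_1[j]$ inside $C$. For the others, flip both $x_i[j]$ and $x_p[j]$. These involutions negate $f_s$ and preserve all earlier functions.

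**(P2)** Let $f_s$ be slow and in stage $j$, and let $C$ be a class of $\Pi_{s-1}$ or $\Pi_s$. Prescribe a proper subset of the $p$ coordinates. Then the number of matching $x\in C$ depends only on the first $j-1$ bits of the prescribed values. Indeed, $C$ is a $(j-1)$-block or a parity half of one, and a free coordinate can absorb the parity condition.

*The wire.* Take the sets of Lemma 14, and put $\gamma_{2k}=\sigma_k$ and $\gamma_{2k-1}=\sigma_{k-1}\cup\sigma_k$. Let $\mathcal B$ be the complex generated by these *wire faces* $\gamma_0,\dots,\gamma_{2L}$. Every pair in $\gamma_{2k-1}$ other than its own link lies in $\sigma_{k-1}$ or $\sigma_k$. So each face of $\mathcal B$ contains at most one link.

Replace each vertex $v$ of $\mathcal B$ by $\{v\}\times Y$. The simplices *over* $\beta\in\mathcal B$ are the sets $\{(v,y(v)):v\in\beta\}$, where $y:\beta\to Y$ is constant on any link contained in $\beta$. They form a complex of dimension $p$.

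Number the elements of $\sigma_0$ by $1,\dots,p$. At each exchange, let the incoming element inherit the number of the outgoing one. This identifies the simplices over each $\gamma_l$ with $X$, and we write them as $(\gamma_l,x)$. The simplices $(\gamma_l,x)$ and $(\gamma_{l+1},x')$ are incident exactly when $x=x'$, and nonconsecutive wire faces are not incident. A face of $\gamma_l$ that is not a wire face misses at least one of the $p$ numbers.

*The clocks.* For each $x\in X$, add a cone over $(\gamma_0,x)$ with a new *left apex* $z_x$. Likewise add a cone over $(\gamma_{2L},x)$ with a new *right apex* $z'_x$. Add vertices $a_s^+,a_s^-$ for $0\le s\le M$.

For each $x$ and each $s\ge1$, join $z_x$ to the pair $a_{s-1}^\pm$ by two paths of length two, with new midpoints. Join $z'_x$ to the pair $a_s^\pm$ in the same way. In both cases, $1+f_s(x)$ of these *$s$-paths* end at the positive vertex and $1-f_s(x)$ at the negative one.

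Use one vertex colour for each set $\{v\}\times Y$, one for the apexes on each side, one for the midpoints of the $s$-paths on each side, and one for each pair $a_s^\pm$ with $s\ge1$. Give $a_0^+$ and $a_0^-$ two further colours. The result $\mathcal K$ has dimension $p$, at most $2^JN+O_{p,J}(1)$ vertices, and at most $N+O_{p,J}(1)$ colours. The vertices of any simplex have distinct colours, and we call this set of colours its *type*.

*The last pair is eventually split.* Stable colours determine types. Suppose $h^\infty$ separates $a_{s-1}^+$ from $a_{s-1}^-$, as it does for $s=1$. Then $h^\infty(z_x)$ determines $f_s(x)$.

Follow a Hasse path from $z_x$ up to its full cone, along all the $(\gamma_l,x)$, and down the right cone to $z'_x$. Use the same sequence of types for every $x$. Each simplex on this path has exactly one neighbour of the preceding type, so $h^\infty(z'_x)$ also determines $f_s(x)$. Now $a_s^+$ has an $s$-path to a right apex with $f_s(x)=1$, whereas $a_s^-$ has none. So these two vertices are separated. By induction, so are $a_M^+$ and $a_M^-$.

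*The last pair is split late.* Let $f_s$ be a slow function in stage $j$, and let $0\le k<2L$. Define a colouring $Q_{s,k}$ that records the type of each simplex and the following data.

1. For $(\gamma_l,x)$, it records the $\Pi_s$-class of $x$ if $l\le k$, and the $\Pi_{s-1}$-class if $l>k$.
2. Over a non-wire face of $\mathcal B$, it records the first $j-1$ bits at each vertex.
3. For a simplex containing $z_x$ or the midpoint of a path from $z_x$, it records the $\Pi_s$-class of $x$. With $z'_x$ in place of $z_x$, it records the $\Pi_{s-1}$-class.
4. For $i<s$, it records the sign of $a_i^\pm$. It also records this sign on the midpoint and both edges of every path ending there.

We claim that $Q_{s,k}(\sigma)$ determines the multiset of $Q_{s,k}$-colours of the Hasse neighbours of $\sigma$, unless $\sigma$ lies over $\gamma_{k+1}$. We check each kind of simplex.

- **Over a wire face.** All neighbours are specified by their type and by $x$. Both partitions determine the first $j-1$ bits of each coordinate. So a neighbour's colour is determined unless it records $\Pi_s$ while $\sigma$ records $\Pi_{s-1}$. This happens only over $\gamma_{k+1}$.
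- **Over a non-wire face.** Facet colours are obtained by restriction. A cofacet over a non-wire face adds a value that is either free or copied along a link, so these counts depend only on the recorded bits. The cofacets over a given wire face, or with an apex on a given side, correspond to the $x\in X$ with a proper subset of coordinates prescribed. Here (P2) applies.
- **Containing an apex or a midpoint.** Within the cone belonging to $x$, the neighbours are specified by their type and by $x$. A midpoint or path edge records everything recorded by its neighbours. An apex has two $i$-paths for each $i$. Their signs are recorded only for $i\le s$ on the left, and only for $i\le s-1$ on the right. In both cases, the recorded class of $x$ determines $f_i(x)$.
- **A clock vertex $a_i^\pm$.** Only $i\ge s$ needs checking. The number of paths to $a_i^\pm$ from a right class $C\in\Pi_{s-1}$ is $|C|\pm\sum_Cf_i$. If $i<M$, the number from a left class $C\in\Pi_s$ is $|C|\pm\sum_Cf_{i+1}$. Both sums vanish by (P1).

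This proves the claim. List the $2Lm$ colourings $Q_{s,k}$ in lexicographic order. The successor of $Q_{s,k}$ refines it and records at least the $\Pi_s$-class over $\gamma_{k+1}$. It therefore determines the neighbours' $Q_{s,k}$-colours for every simplex.

The first colouring refines $h^0$, so by induction the last refines $h^{2Lm-1}$. None of them separates $a_M^+$ from $a_M^-$. Lemma 13 now gives a pair of finite depth at least $Lm$, on at most $2^JN+O_{p,J}(\log N)$ vertices. Choosing $N=(1-o(1))n/2^J$ yields
$$D(n,p)\ge(1-o(1))\frac{n^p}{2^{pJ}\,p!}\cdot\frac{2^{pJ}-1}{2^p-1}.\qquad∎$$

### C.3. Unbounded Dimension and Clique Complexes

The remaining constructions each transmit a single bit. Let a vertex map send every simplex of $\mathcal K$ bijectively onto a face of a complex $\mathcal B$. Write $\mathcal K_\beta$ for the set of simplices over $\beta$, assumed nonempty. Fix an upward-closed family of *live* faces of $\mathcal B$, each with a map $\pi:\mathcal K_\beta\to\mathbb F_2$. We call this a *parity lift* if, for all $\beta\prec\gamma$:

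- all fibres of the restriction $\mathcal K_\gamma\to\mathcal K_\beta$ have the same size;
- if both faces are live, restriction preserves $\pi$;
- if only $\gamma$ is live, $\pi$ takes both values equally often on each fibre.

**Lemma 15.** *In a parity lift, let $\alpha\neq\omega$ be live vertices over which $\pi$ is bijective. Suppose they have finite distance $d$ in the subgraph of the Hasse graph induced by the live faces. Colour each vertex of $\mathcal K$ by its image, and also distinguish the two vertices over $\alpha$. Then the two vertices over $\omega$ are separated by $h^\infty$ but not by $h^{d-1}$.*

**Proof.** Let $Q_k$ record the image $\beta$ of a simplex. Let it also record $\pi$ if $\beta$ is live and within live distance $k$ of $\alpha$.

Consider a simplex over $\beta$ and its neighbours over an adjacent face $\gamma$. Their number depends only on $\beta$ and $\gamma$. Suppose $Q_k$ records $\pi$ over $\gamma$. If $\beta$ is live, then $Q_{k+1}$ records $\pi$ over $\beta$, and all these neighbours share that value. Otherwise $\beta\prec\gamma$, and the two values occur equally often. So $Q_{k+1}$ determines the neighbours' $Q_k$-colours. By induction, $Q_k$ refines $h^k$, and $Q_{d-1}$ does not separate the pair.

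The stable colouring determines images. If it determines $\pi$ over one live face, it does so over every adjacent live face. Following a live path from $\alpha$ to $\omega$ finishes the proof. ∎

**Proof of the lower bound in Theorem 7.** Let $m\ge4$ and $R=\binom m{\lfloor m/2\rfloor}$. List the $\lfloor m/2\rfloor$-subsets of $[m]$ as $A_1,\dots,A_R$ in revolving-door order. Write $A_k=C_k\sqcup\{i_k\}$ and $A_{k+1}=C_k\sqcup\{j_k\}$.

Take two further disjoint sets of size $2\lceil\log_2m\rceil$. Choose distinct half-size subsets $U_1,\dots,U_m$ of the first, and $V_1,\dots,V_m$ of the second. With two more vertices $\alpha,\omega$, form the sequence of $3R$ *states*
$$\{\alpha\},\ A_1,\ C_1\cup U_{i_1},\ C_1\cup V_{j_1},\ A_2,\ \dots,\ A_R,\ \{\omega\}.$$
These are distinct, because $C_k\cup U_{i_k}$ determines $A_k$ and $C_k\cup V_{j_k}$ determines $A_{k+1}$. Let $\mathcal B$ be generated by the unions of consecutive states. Call the symmetric differences of consecutive states *links*.

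Each such union contains only its own two states and its own link. There are three cases.

- For $\{\alpha\}\cup A_1$ and $A_R\cup\{\omega\}$, this is immediate.
- The only link in $A_k\cup U_{i_k}$ is $\{i_k\}\cup U_{i_k}$. A state in it other than $A_k$ has the form $C_l\cup U_{i_l}$ with $i_l=i_k$ and $C_l\subset A_k$. This forces $A_l=A_k$. The union $A_{k+1}\cup V_{j_k}$ is symmetric.
- The union $C_k\cup U_{i_k}\cup V_{j_k}$ contains no $A_l$, and any state in it has $C_l=C_k$ and one of these two address sets. It contains neither $i_k$ nor $j_k$, so its only link is $U_{i_k}\cup V_{j_k}$.

Replace each vertex $v$ by $\{v\}\times\mathbb F_2$. The simplices over $\beta$ are the assignments $y:\beta\to\mathbb F_2$ that sum to zero on any link contained in $\beta$. Restrictions are surjective linear maps. Call $\beta$ live if it contains a state, and let $\pi$ be the sum of $y$ over that state. If $\beta$ contains two states, the link condition makes the two sums equal.

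Suppose $\gamma$ is live and $\gamma\setminus\{v\}$ is not. Then $v$ belongs to every state in $\gamma$. If $\gamma$ contains a link, it is the whole union of two states, so $v$ lies outside that link. In either case $y(v)$ is free, and flipping it flips $\pi$. We therefore have a parity lift.

The live faces are connected, and a step between them changes the least index of a contained state by at most one. Hence $d\ge3R-1\ge2R+1$. Lemmas 15 and 13 give a pair on $2m+O(\log m)$ vertices whose depth is finite and exceeds $R\ge2^m/(m+1)$. Take $m=n/2-O(\log n)$. ∎

**Proof of Theorem 8.**

*The counter.* For $1\le i\le p$, let *track $i$* be the path on $(i,0),\dots,(i,e_i)$, where $e_i=2q_i-2$. For $i<j$, join $(j,b)$ to:

- every vertex of track $i$, if $b$ is even;
- only $(i,e_i)$, if $b\equiv1\pmod4$;
- only $(i,0)$, if $b\equiv3\pmod4$.

No two vertices at odd positions are adjacent, so cliques have at most $p+1$ vertices.

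Consider the cliques on tracks $1,\dots,j$ that meet each of these tracks. We claim that they induce a Hasse path of length $4(q_1\cdots q_j-1)$, from the *start* $\{(i,0)\}_{i\le j}$ to the *finish* $\{(i,e_i)\}_{i\le j}$.

This is clear for $j=1$. For the inductive step, each of the $q_j$ even positions of track $j$ gives a copy of the preceding path. Each odd position $b$ gives three more cliques, which meet track $j$ in positions $\{b-1,b\}$, $\{b\}$ and $\{b,b+1\}$. These join consecutive copies by paths of length four, alternately at their finishes and at their starts. As $q_j$ is odd, the claim follows.

*The terminals.* Put $v_i=(i,0)$ and $w_1=v_1$. For $i=2,\dots,p$, add a vertex $w_i$ adjacent to $w_{i-1},v_i,\dots,v_p$. Add $\alpha$, adjacent only to $w_p$. Attach a second copy of this gadget at the finish, ending in $\omega$.

Let $\mathcal B$ be the clique complex of the resulting graph. Every clique that uses a new vertex of the first gadget lies in $\{\alpha,w_p\}$ or in some
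$$W_i=\{w_{i-1},w_i,v_i,\dots,v_p\}.$$
The same holds for the second gadget, so $\dim\mathcal B=p$.

*The lift.* On $\mathbb F_2^p$, consider the coordinate forms $x_i$ and the sums $\pi_i=x_1+\dots+x_i$. Assign a space $E_v$ of linear forms to each vertex $v$:

- $\langle x_i\rangle$ to every vertex of track $i$;
- $\langle\pi_{i-1},x_i\rangle$ to both copies of $w_i$, for $i\ge2$;
- $\langle\pi_p\rangle$ to $\alpha$ and $\omega$.

The vertices of $\mathcal K$ over $v$ are the linear maps $E_v\to\mathbb F_2$. One vertex over each $v\in\beta$ forms a simplex if all these maps are evaluation at a common point of $\mathbb F_2^p$. Thus $\mathcal K_\beta$ is the dual space of $E_\beta=\sum_{v\in\beta}E_v$.

Call $\beta$ live if $\pi_p\in E_\beta$, and let $\pi$ be the value at $\pi_p$. Restrictions are surjective and linear. A form outside $E_\beta$ is balanced on each fibre over $\mathcal K_\beta$. So this is a parity lift.

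To see that $\mathcal K$ is a clique complex, we show that pairwise compatible values are jointly compatible. This is trivial over an edge. It also holds whenever the spaces $E_v$ are spanned by subsets of one linearly independent set, since pairwise compatibility then assigns one value to each member that occurs. Such a set is $\{x_1,\dots,x_p\}$ for cliques in the tracks and for $W_2$. For $W_i$ with $i\ge3$, take $\{\pi_{i-2},\pi_{i-1},x_i,\dots,x_p\}$. The vertices over any one $v$ form an independent set.

*The distance.* A clique within the tracks is live exactly when it meets every track. The faces $\{w_i,v_{i+1},\dots,v_p\}$ are live, and consecutive ones lie in a common $W_i$. This connects the start to $\{w_p\}$, and then to $\alpha$, through live faces. Likewise, the finish is connected to $\omega$.

No clique contains new vertices of both gadgets. Moreover, the new vertices of a gadget are adjacent only to track vertices of its own end clique. So a live path from $\alpha$ to $\omega$ must traverse the counter from start to finish. Writing $Q=q_1\cdots q_p$, we get $d\ge4(Q-1)\ge2Q+1$.

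The complex $\mathcal K$ has $4\sum_iq_i+6p-4$ vertices and $\kappa=2\sum_iq_i+p+1$ colours. Lemmas 15 and 13 give two clique complexes on $8\sum_i(q_i+1)+9$ vertices with $Q<D<\infty$. ∎

**Proof of Corollary 9.** The upper bounds follow from Theorems 6 and 7 and Lemma 10(d). For part 2, a graph of arboricity at most $a$ has degeneracy below $2a$, so $S_d\le n(2a)^d$.

The lower bounds follow from Theorem 8. For part 1, take all $q_i=\Theta(n/p)$. For part 3, take all $q_i=3$, which gives depth above $3^p$ on $32p+9$ vertices.

For part 2, take $q_1=\dots=q_{p-1}=q$ and $q_p=\Theta(n)$. The labels, the leaves and the vertices over track $p$ have degree $O(pq)$, and there are only $O(pq)$ other vertices. So the degeneracy, and hence the arboricity, is $O(pq)$. Choosing $q=\Theta(a/p)$ with a small enough constant gives depth $\Omega_p(na^{p-1})$. ∎
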